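# The Exact Price of Threshold Gating for First-In-First-Out Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A memory gate decides which facts a language-model agent stores. Ji et al. (2026) analyze their gate by its regret against a fixed utility threshold, but evaluate it by the retrieval hits retained in a first-in-first-out (FIFO) bank of size $B$. We ask whether a fixed threshold is the right target for this metric. It can be suboptimal even on i.i.d. facts with geometric delays, because a gate that periodically flushes most of the bank can retain more hits. We determine the worst case exactly. For every utility law and delay law, no gate earns more hits per round than $\gamma$ times the best threshold plus $\tilde O(B^{-1/3})$, where

$$\gamma=1+\max_{0<\lambda\le1}(1-\lambda)\Big(1-\frac{\log(1+\lambda)}{\lambda}\Big)=1.0959\ldots$$

This holds even against gates that see all future contexts, and $\gamma$ cannot be lowered. For log-concave features and linear utility, the factor improves to $1$.

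## 1 Introduction

An agent with a finite memory bank must choose which facts to admit. Ji et al. (2026) model this choice as apple tasting with delayed one-sided feedback. Their algorithm, Warm-Start UCB, has sublinear regret against the rule that adds a fact when its utility reaches a fixed storage cost. Their experiments use a different objective. The bank holds $B$ facts, an addition to a full bank evicts the oldest one, and a gate is scored by its retrieval-hit retention rate (RHR). They note that a fixed storage cost only approximates a finite bank.

Under RHR, the cost of an addition is that it moves every stored fact one step closer to eviction. This cost depends on the contents and order of the bank, both of which the gate controls. We therefore ask: *how many hits does a perfectly learned, perfectly tuned threshold lose to the best possible gate?*

One might expect the loss to vanish for a large bank and an i.i.d. stream, since random fluctuations average out. However, a gate can create fluctuations deliberately. If it stores valuable facts in batches, the bank turns over slowly while each batch is collected. With the right spacing, a batch is still in the bank during the collection of the next one, and so outlives the ordinary facts around it. Our contributions are as follows.

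- We prove that the best threshold retains a fraction $1/\gamma=0.912\ldots$ of the optimal hits, up to an additive error that vanishes with $B$, and that this constant is exact (Theorem 3).
- We give a periodic gate, Select-and-Flush, that attains the worst case. On a family of two-valued utility laws, it is asymptotically optimal among all gates for every Lipschitz delay profile (Theorem 1).
- We show that thresholds are asymptotically optimal for every delay law when features are log-concave (Theorem 4). With smooth delay profiles, they are strictly suboptimal when the best threshold splits a lower class of equally useful facts (Proposition 2).

**Notation.** We write $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$ and $a_+=a\vee0$. Logarithms are natural. Throughout, $B\ge2$ and $\varepsilon_B=(\log B/B)^{1/3}$, and the constant in $O(\varepsilon_B)$ is absolute. For $\lambda\in(0,1]$, let

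$$h_\lambda(z)=\frac{z}{1-\lambda+\lambda z},\qquad c(\lambda)=\lambda\int_1^2\big(h_\lambda(z)-1\big)\,dz=(1-\lambda)\Big(1-\frac{\log(1+\lambda)}{\lambda}\Big).$$

Then $\gamma=1+c^*$ with $c^*=\max_\lambda c(\lambda)$. The maximum is attained near $\lambda=0.44$.

## 2 Related Work

**Memory Gating.** Several recent memory systems admit a fact by comparing a score with a threshold (Zhang et al., 2026; Zahn and Chana, 2026). Zhang and Li (2026) compare fixed and occupancy-dependent thresholds empirically, and Sun et al. (2026) study buffers whose replacement rule is also a design choice. The closest work is Ji et al. (2026). We take from it the utility model, the delay model (which follows Vernade et al., 2020), the FIFO bank and the metric. To our knowledge, no earlier work bounds the loss of a threshold against the optimal FIFO gate.

**Static Versus Dynamic Control.** Besbes et al. (2019) and Elmachtoub and Shi (2023) prove universal constant-factor guarantees for static pricing of reusable resources. Abels et al. (2022) prove a prophet inequality for leasing one good over time. Our question has the same form, but in those models an accepted customer is never displaced. Here the lifetime of each fact is set by later decisions. Whether periodic inputs can beat constant ones is also studied in control theory (Katz et al., 2023), and Katriel (2019) proves that they cannot in a linear bottleneck model.

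**Moving-Average Inequalities.** Our main tool, Lemma 8, compares a function $u\ge0$ with its forward moving average $L$. It implies $\int uL\le\frac32\int L^2$. This quadratic case is a comparison for nonnegative positive definite functions of the kind studied by Logan (see Gaál and Révész, 2018), and we do not claim it as new. Our application needs a version for each level set of $L$ and each truncation of $u$.

## 3 Algorithm and Analysis

This section defines the retention problem, presents the periodic gate and states the guarantees. All proofs are in Appendix A.

### 3.1 Problem Setup

#### 3.1.1 Interaction Protocol

In round $t=1,\dots,T$, a fact arrives with context $\mathbf x_t$ and utility $v_t=\eta(\mathbf x_t)\in[0,1]$. Its label is $y_t\sim\mathrm{Bernoulli}(v_t)$. Its delay $D_t\in\{1,2,\dots\}$ is independent of $(\mathbf x_t,y_t)$ and has distribution function $F$. If $y_t=1$, the fact is requested at the start of round $t+D_t$. We assume that the triples $(\mathbf x_t,y_t,D_t)$ are i.i.d. and that $\mathbb E v_t>0$.

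The gate chooses $a_t=1$ (add) or $a_t=0$ (skip). An added fact is evicted by the $B$-th later addition, and its *lifetime* is the number of rounds until then. A request is a *hit* if the fact is still stored, that is, if it was added and $D_t$ is at most its lifetime.

The decision $a_t$ may depend on the instance, on private randomness, on **all** contexts $\mathbf x_1,\dots,\mathbf x_T$, and on $(y_s,D_s)$ for all $s<t$. In particular, every learner with delayed one-sided feedback is a gate.

#### 3.1.2 Retention Objective

Let $H_T$ count the hits up to round $T$, and define

$$\mathrm{OPT}=\limsup_{T\to\infty}\ \sup_{\text{gates}}\ \mathbb E[H_T]/T .$$

Dividing hits per round by $\mathbb Ev_t$ gives the long-run RHR.

A *threshold gate* adds a fact if $v_t>\tau$, skips it if $v_t<\tau$, and breaks ties with independent coins of fixed bias. If it adds with probability $p$, its expected admitted utility per round is

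$$g(p)=\int_0^1\big(p\wedge S(z)\big)\,dz,\qquad S(z)=\mathbb P(v_t>z).$$

This formula defines a concave nondecreasing function on $[0,\infty)$. Lifetimes are distributed as $N_p$, a sum of $B$ independent geometric variables of mean $1/p$. The best threshold therefore earns

$$\mathrm{THR}=\sup_{0<p\le1}g(p)\,\mathbb E[F(N_p)].$$

### 3.2 Periodic Gating

Algorithm 1 uses only the current utility and a clock.

> **Algorithm 1: Select-and-Flush**
>
> **Require:** threshold $\tau$, phase lengths $n_1<B$ and $n_2$. Repeat:
>
> 1. *Flush.* For $n_1$ rounds, add every fact.
> 2. *Select.* For $n_2$ rounds, add a fact only if $v_t\ge\tau$.

We take $n_1$ slightly below $B$, so that the most recently selected facts survive the flush. Most facts added during a flush then last for one select phase, while selected facts last for between one and two.

**Theorem 1.** *Fix $\lambda\in(0,1)$ and a positive random variable $Z$ with Lipschitz distribution function $F_0$. Let $v_t=\lambda$ with probability $\delta^2$ and $v_t=(1-\lambda)\delta$ otherwise. Let $D_t$ be distributed as $\lceil BZ/\delta\rceil$. As $B\to\infty$ and then $\delta\to0$,*

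$$\frac{\mathrm{THR}}{\delta^2}\to\sup_{a>0}\frac{(1-\lambda)F_0(a)+\lambda aF_0(a)}{a},\qquad \frac{\mathrm{OPT}}{\delta^2}\to\sup_{a>0}\frac{(1-\lambda)F_0(a)+\lambda\int_a^{2a}F_0}{a}.$$

*The inner limit may be taken as either $\liminf$ or $\limsup$. Algorithm 1 approaches the second value.*

For geometric delays, take $F_0(a)=1-e^{-a}$. With $\lambda=1/2$, the two limits are about $0.649$ and $0.704$, a gain of more than 8%.

In Theorem 1 the bank is small relative to typical delays. A strict gain does not require this.

**Proposition 2.** *Fix the utility law. Let $D_t$ be distributed as $\lceil BZ\rceil$, where $Z>0$ has a distribution function $F_0$ that is $C^1$ on $(0,\infty)$. Suppose that $\varphi(p)=g(p)F_0(1/p)$ is maximized over $(0,1]$ at $p^*$, and that for some $\tau>0$,*

$$0<\mathbb P(v_t>\tau)<p^*<\mathbb P(v_t\ge\tau).$$

*Then $\liminf_{B\to\infty}(\mathrm{OPT}-\mathrm{THR})>0$.*

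For example, let $Z$ be standard exponential, and let $v_t=1$ with probability $1/9$ and $v_t=0.1$ otherwise. Then $\varphi\le1/9$ on $(0,1/9]$, and $\varphi(p)=0.1(1+p)(1-e^{-1/p})$ on $[1/9,1]$. Since $\varphi(1/2)>\varphi(1)>1/9$, the proposition applies. The best threshold here has an RHR of about 65%.

### 3.3 Guarantees for Threshold Gates

Our main theorem shows that no other gate or instance produces a larger asymptotic gain than those of Theorem 1.

**Theorem 3.** *For every utility law, every delay law and every $B\ge2$,*

$$\mathrm{OPT}\le\gamma\cdot\mathrm{THR}+O(\varepsilon_B).$$

*Conversely, for every $\gamma'<\gamma$, there are a fixed two-valued utility law and delay laws indexed by $B$ such that $\liminf_{B\to\infty}(\mathrm{OPT}-\gamma'\,\mathrm{THR})>0$.*

The upper bound allows foresight of all contexts, whereas the matching gate uses neither foresight nor feedback. For regular utility laws the gain disappears.

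**Theorem 4.** *If $s\mapsto\log g(e^s)$ is concave, then $\mathrm{OPT}\le\mathrm{THR}+O(\varepsilon_B)$ for every delay law. The condition holds when $\eta(\mathbf x)=\langle\boldsymbol\theta^\star,\mathbf x\rangle$ and $\mathbf x_t$ has a log-concave density on an affine subspace.*

Thus, for log-concave features and a large bank, the comparator of Ji et al. (2026) has the right form for RHR, provided that its threshold is tuned to $B$ and $F$.

Finally, some additive term in Theorem 3 is necessary.

**Proposition 5.** *For each fixed $B$, the ratio $\mathrm{OPT}/\mathrm{THR}$ is unbounded over instances.*

## 4 Conclusion and Future Work

For a large FIFO bank, the worst-case price of a fixed threshold is exactly the factor $\gamma$, and there is no loss for log-concave features. Our results assume i.i.d. facts, at most one request per fact, and delays independent of contexts. We do not know whether the rate $\varepsilon_B$ is optimal, and the bound is not numerically informative for banks of a few hundred facts. Sharper finite-bank bounds and context-dependent delays remain open.

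## Appendix A: Missing Proofs from Section 3

### A.1 Reduction to a Deterministic Problem

For $b>0$, let $\rho_b=\sup_{0<p\le1}g(p)F(b/p)\le1$.

**Lemma 6.** *We have $\rho_{b'}\le(b'/b)\rho_b$ for $b'\ge b$, and $|\mathrm{THR}-\rho_B|\le2B^{-1/3}$.*

*Proof.* Concavity gives $g(\theta p)\ge\theta g(p)$ for $\theta\in[0,1]$. Taking $\theta=b/b'$ proves the first claim.

Let $\epsilon=B^{-1/3}$. The variable $N_p$ has mean $B/p$ and variance at most $B/p^2$. By Chebyshev's inequality, it lies within $(1\pm\epsilon)B/p$ with probability at least $1-\epsilon$. Hence $\mathrm{THR}\le\rho_{(1+\epsilon)B}+\epsilon\le\rho_B+2\epsilon$. In the other direction, the threshold gate of rate $(1-\epsilon)p$ earns at least $(1-\epsilon)^2g(p)F(B/p)$. ∎

A *profile* is a positive periodic step function $u$ on $\mathbb R$ with finitely many steps per period. Its *window function* is

$$L(x)=\int_x^{x+1}u .$$

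We write $\oint$ for the integral over one period, so that $\oint L=\oint u$. Informally, $x$ counts additions in units of one full bank, $u$ is the time spent per unit of additions, and $L$ is the lifetime.

For the rest of the appendix, set

$$n=\lceil B^{2/3}(\log B)^{1/3}\rceil,\qquad B'=B+3n,\qquad q(z)=z\,g(B'/z),\qquad h(z)=z/q(z).$$

Note that $B'/B=1+O(\varepsilon_B)$.

**Lemma 7.** *With the supremum over all profiles $u\ge B'$,*

$$\mathrm{OPT}\le\sup_u\frac{\oint q(u)F(L)}{\oint u}+O(\varepsilon_B).$$

*Proof.* By padding the horizon, assume $T=Jn$. Split the rounds into $J$ cells $C_1,\dots,C_J$ of length $n$. On a given sample path, let $k_j=(1/J)\vee\sum_{t\in C_j}a_t$. Lay consecutive intervals $I_j$ of length $k_j/B'$ on the line, put $u=nB'/k_j$ on $I_j$, and extend periodically. Then

$$u\ge B',\qquad \int_{I_j}u=n,\qquad \int_{I_j}q(u)=n\,g(k_j/n),\qquad \oint u=T.$$

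We first bound the delays of hits. Suppose that fact $t\in C_j$ is hit in round $t+D_t\in C_{j'}$. At most $B-1$ additions occur strictly between these rounds. The rest of the two end cells contributes at most $2n$ additions, and the lower cutoff $1/J$ contributes at most $1$ in total. Thus $k_j+\dots+k_{j'}\le B'-n$.

For each $x\in I_j$, the window $[x,x+1]$ therefore contains $I_{j+1},\dots,I_{j'}$ and a further interval of length $n/B'$. Since $u\ge B'$, this gives $L(x)\ge(j'-j+1)n\ge D_t$. Writing $\Lambda_j=\inf_{I_j}L$, we obtain

$$H_T\le\sum_j\sum_{t\in C_j}a_ty_t\mathbf 1\{D_t\le\Lambda_j\}.$$

Because $\Lambda_j$ depends on the future, we need a uniform deviation bound. Let

$$E_j=\sup_\ell\sum_{t\in C_j}a_t\big(y_t\mathbf 1\{D_t\le\ell\}-v_tF(\ell)\big).$$

Generate $D_t$ from an independent uniform variable $U_t$, so that $\{D_t\le\ell\}=\{U_t\le F(\ell)\}$. Rounding $F(\ell)$ up to a multiple of $1/n$ gives

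$$E_j\le1+\max_{z\in\{0,1/n,\dots,1\}}\sum_{t\in C_j}a_t\big(y_t\mathbf 1\{U_t\le z\}-v_tz\big).$$

Conditionally on all contexts and the private randomness, each sum is a martingale with increments in $[-1,1]$. Lemma 10 yields $\mathbb E[E_j]\le1+\sqrt{2n\log(n+1)}$.

Next let $Q_j(z)=\#\{t\in C_j:v_t>z\}$ and $E_j'=\int_0^1|Q_j(z)-nS(z)|\,dz$. Since $Q_j(z)$ is binomial, $\mathbb E[E_j']\le\sqrt n/2$. Moreover,

$$\sum_{t\in C_j}a_tv_t\le\int_0^1\big(k_j\wedge Q_j(z)\big)\,dz\le n\,g(k_j/n)+E'_j .$$

Combining these bounds,

$$H_T\le\sum_j\big[n\,g(k_j/n)F(\Lambda_j)+E_j+E_j'\big]\le\oint q(u)F(L)+\sum_j(E_j+E'_j).$$

Divide by $T=\oint u$ and take expectations. The error is $O(\sqrt{\log(n+1)/n})=O(\varepsilon_B)$. ∎

For $L\ge B'$, the definition of $\rho_{B'}$ gives $F(L)\le\rho_{B'}/g(B'/L)=\rho_{B'}h(L)$. Lemmas 6 and 7 therefore imply

$$\mathrm{OPT}\le\big(\mathrm{THR}+O(\varepsilon_B)\big)\sup_u\frac{\oint q(u)h(L)}{\oint u}+O(\varepsilon_B).\tag{1}$$

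### A.2 The Window Inequality

**Lemma 8.** *For every profile $u$ and all $w>0$ and $0\le\ell\le w$,*

$$\oint(u\wedge w)\mathbf 1\{L\ge\ell\}\le\oint\Big[(L\wedge w)\mathbf 1\{L\ge\ell\}+(2L-\ell)_+\mathbf 1\{L<\ell\}\Big].$$

*Proof.* The claim is trivial if $L<\ell$ everywhere, so assume otherwise. Write $M(a,b)=\int_a^bu$, and define the periodic Lipschitz potential

$$V(x)=\int_0^1\big(M(x,x+s)-ws\big)_+\,ds .$$

Let $\Delta$ be the left integrand of the lemma minus the right integrand. Since $\oint(u-L+V')=0$, it suffices to prove $\oint\Delta\le\oint(u-L+V')$.

**Step 1: points with $L\ge\ell$.** With $Y(x)=\int_0^x(u-w)$, we have $V(x)=\int_x^{x+1}(Y(z)-Y(x))_+\,dz$. For $\epsilon>0$, subadditivity of the positive part gives

$$V(x+\epsilon)-V(x)\ge\Big(\int_{x+1}^{x+1+\epsilon}-\int_x^{x+\epsilon}\Big)\big(Y(z)-Y(x)\big)_+\,dz-\big(Y(x+\epsilon)-Y(x)\big)_+ .$$

Dividing by $\epsilon$ and letting $\epsilon\to0$ shows that $V'\ge(L-w)_+-(u-w)_+$ almost everywhere. Hence, almost everywhere on $\{L\ge\ell\}$,

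$$\Delta=u-L+(L-w)_+-(u-w)_+\le u-L+V'.$$

**Step 2: intervals with $L<\ell$.** The function $L$ is continuous and piecewise linear, so $\{L<\ell\}$ has finitely many components per period. Translate one of them to $(0,r)$. Then $L(0)=L(r)=\ell$. On this interval $\Delta=\psi-L$, where $\psi=L\wedge(\ell-L)$. It remains to show

$$\int_0^r\psi\le M(0,r)+V(r)-V(0).\tag{2}$$

*Case $r\ge1$.* Split $L=L_1+L_2+L_3$ according to the parts of the window lying in $[0,1]$, $[1,r]$ and $[r,r+1]$. Then

$$\psi\le L\wedge\tfrac\ell2\le\big(L_1\wedge\tfrac\ell2\big)+L_2+\big(L_3\wedge\tfrac\ell2\big).$$

Integrating and using $M(0,1)=\ell$ gives

$$\int_0^r\psi\le M(1,r)+\int_0^1\Big[\big((\ell-M(0,s))\wedge\tfrac\ell2\big)+\big(M(r,r+s)\wedge\tfrac\ell2\big)\Big]ds .$$

For all $A,A',z\ge0$,

$$\big((\ell-A)\wedge\tfrac\ell2\big)+(A-z)_+\le\tfrac\ell2+\big(\tfrac\ell2-z\big)_+,\qquad \big(A'\wedge\tfrac\ell2\big)-(A'-z)_+\le\tfrac\ell2\wedge z .$$

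The two right sides sum to $\ell$. Take $A=M(0,s)$, $A'=M(r,r+s)$ and $z=ws$, and integrate over $s\in[0,1]$. We obtain $\int_0^r\psi+V(0)-V(r)\le M(1,r)+\ell=M(0,r)$, which is (2).

*Case $r<1$.* Let $A=M(0,r)\le\ell$ and $b=A\wedge\frac\ell2$. For $x\in[0,r]$ we have $\ell-L(x)\le M(0,x)\le A$. Hence $\int_0^r\psi\le rb$.

Put $W=\int_0^{1-r}(M(r,r+s)-ws)_+\,ds$. Splitting the integral for $V(0)$ at $s=r$, and using $M(r,1)=\ell-A$ for $V(r)$, gives

$$V(0)\le\int_0^r(A-ws)_+\,ds+(1-r)(A-wr)_++W,\qquad V(r)\ge W+\int_{1-r}^1(\ell-A-ws)_+\,ds .$$

The right side of (2) is therefore at least

$$\Psi(A):=\int_0^r(A\wedge ws)\,ds+(1-r)(A\wedge wr)+\int_{1-r}^1(\ell-A-ws)_+\,ds .$$

The function $\Psi$ is nondecreasing on $[0,\ell]$. Indeed, for $A<wr$ its derivative is at least

$$(r-A/w)+(1-r)-(\ell-A)/w=1-\ell/w\ge0 .$$

For $A\ge wr$ we have $\ell-A\le w(1-r)$, so $\Psi$ is constant there.

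Let $f(s)=b\wedge ws$. Since $\ell-b\ge b$, we have $(\ell-b-ws)_+\ge b-f(s)$. Consequently,

$$\Psi(A)\ge\Psi(b)\ge rb+(1-r)f(r)-\Big(\int_{1-r}^1f-\int_0^rf\Big)=rb+\int_0^{1-r}\big[f(r)+f(s)-f(r+s)\big]ds .$$

The last integrand is nonnegative because $f$ is subadditive. This proves (2). ∎

When $w\ge\ell\vee\max u$, the right integrand of Lemma 8 equals $\int_L^{2L}\mathbf 1\{z\ge\ell\}\,dz$. Integrating over $\ell$ shows that, for every distribution function $G$ on $[0,\infty)$,

$$\oint u\,G(L)\le\oint\int_L^{2L}G(z)\,dz.\tag{3}$$

**Lemma 9.** *Every profile satisfies $\oint q(u)h(L)\le\gamma\oint u$.*

*Proof.* The definition of $g$ gives

$$q(z)=\int_0^1\big(B'\wedge zS(s)\big)\,ds=\int(z\wedge w)\,\nu(dw),$$

where $\nu$ is the image of the measure $S(s)\,ds$ under $s\mapsto B'/S(s)$. The function $h$ is continuous, nondecreasing and constant on $(0,B']$. Let $\pi$ be the measure on $[0,\infty)$ with $\pi([0,z])=h(z)$ for $z>0$. Its only atom is at $0$, and

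$$q(u)h(L)=\iint(u\wedge w)\mathbf 1\{L\ge\ell\}\,\nu(dw)\,\pi(d\ell).$$

For pairs with $w>\sqrt2\,\ell$, apply Lemma 8. For the other pairs, use $u\wedge w\le w=(L\wedge w)+(w-L)_+$. Since $q(L)h(L)=L$, Tonelli's theorem gives $\oint q(u)h(L)\le\oint[L+X(L)]$, where

$$X(a)=\iint_{w\le\sqrt2\ell,\ \ell\le a}(w-a)_+\,d\nu\,d\pi+\iint_{w>\sqrt2\ell,\ \ell>a}(2a-\ell)_+\,d\nu\,d\pi .$$

It suffices to prove $X(a)\le c^*a$. Replacing $q(z)$ by $q(az)/q(a)$ and $h(z)$ by $h(az)/h(a)$ turns $X(a)/a$ into $X(1)$. We may thus assume $a=q(1)=h(1)=1$. Then $X(1)=\int_{w>1}\kappa(w)\,\nu(dw)$, with

$$\kappa(w)=\begin{cases}(w-1)\big(1-h(w/\sqrt2)\big),&1<w\le\sqrt2,\\[2pt] \int_1^{w/\sqrt2}(2-\ell)_+\,dh(\ell),&w>\sqrt2.\end{cases}$$

Set

$$\lambda=q(2)-q(1)=\int_{w>1}\big((w-1)\wedge1\big)\,\nu(dw)\in[0,1].$$

If $\lambda=0$, then $X(1)=0$. Otherwise, it is enough to show

$$\lambda\,\kappa(w)\le c^*\big((w-1)\wedge1\big)\qquad\text{for all }w>1,\tag{4}$$

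because integrating (4) against $\nu$ gives $\lambda X(1)\le c^*\lambda$.

By concavity, $q$ lies above its chord $1-\lambda+\lambda z$ on $[1,2]$ and below it on $(0,1]$. Hence $h\le h_\lambda$ on $[1,2]$ and $h\ge h_\lambda$ on $(0,1]$. For $b\in[1,2]$, integration by parts gives

$$\int_1^b(2-\ell)\,dh(\ell)=(2-b)\big(h(b)-1\big)+\int_1^b(h-1).$$

Replacing $h$ by $h_\lambda$ can therefore only increase $\kappa$. By the AM–GM inequality,

$$\lambda h_\lambda'(z)=\frac{\lambda(1-\lambda)}{(1-\lambda+\lambda z)^2}\le\frac1{4z}.$$

We now check (4) in three ranges.

- For $1<w\le\sqrt2$, we get $\lambda\kappa(w)\le\frac{w-1}4\log\frac{\sqrt2}{w}\le\frac{\log2}8(w-1)$.
- For $\sqrt2<w\le2$, we get $\lambda\kappa(w)\le\frac14\log\frac w{\sqrt2}\le\frac{\log2}8(w-1)$. The last step holds because $\log\frac w{\sqrt2}-(w-1)\log\sqrt2$ increases on $[1,2]$ and vanishes at $2$.
- For $w>2$, we get $\lambda\kappa(w)\le\lambda\int_1^2(h_\lambda-1)=c(\lambda)\le c^*$.

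Since $\frac{\log2}8<0.087<0.094<c(1/2)\le c^*$, inequality (4) follows. ∎

### A.3 Proof of Theorem 1

Call the two suprema in the statement $A_{\rm thr}$ and $A_{\rm opt}$. They are finite because $F_0$ is Lipschitz and $F_0(0)=0$. The instance satisfies

$$g(p)\le\lambda\delta^2+(1-\lambda)\delta p,\qquad F(z)=F_0(\delta\lfloor z\rfloor/B)\le F_0(\delta z/B).\tag{5}$$

**Threshold gates.** Substituting $p=\delta/a$ in (5) gives $\rho_B\le\delta^2A_{\rm thr}$. For fixed $a$ and small $\delta$, we have $g(\delta/a)=\delta^2[\lambda+(1-\lambda)(1/a-\delta)]$, and $F(Ba/\delta)\to F_0(a)$ as $B\to\infty$. Lemma 6 now gives the first limit.

**Upper bound for all gates.** By (5), $q(u)\le\lambda\delta^2u+(1-\lambda)\delta B'$. Apply (3) with $G(z)=F_0(\delta z/B)$, and write $a=a(x)=\delta L(x)/B$. This yields

$$\oint q(u)F(L)\le\delta^2\oint\frac La\Big[\lambda\int_a^{2a}F_0+\frac{B'}B(1-\lambda)F_0(a)\Big]\le\frac{B'}B\,\delta^2A_{\rm opt}\oint u .$$

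By Lemma 7, $\limsup_B\mathrm{OPT}\le\delta^2A_{\rm opt}$.

**Lower bound.** Fix $a>0$, and take $\delta$ so small that $4a\delta<\sqrt\delta$ and $(1-\lambda)\delta<\lambda$. Run Algorithm 1 with

$$\tau=\lambda,\qquad n_1=\lfloor(1-\sqrt\delta)B\rfloor,\qquad n_2=\lfloor aB/\delta\rfloor .$$

Consider any added fact. The number of additions in the next $2n_2$ select rounds is independent of that fact, and is binomial with mean at most $2a\delta B$. With probability $1-o(1)$ as $B\to\infty$, it is below $\sqrt\delta B$. On this event, those additions and one flush together number fewer than $B$.

It follows that a fact added in a flush phase has lifetime at least $n_2$. A fact added with $i$ rounds left in its select phase has lifetime at least $n_2+i$. The expected number of hits from the facts of one cycle is thus at least

$$(1-o(1))\Big[n_1(1-\lambda)\delta\,F(n_2)+\lambda\delta^2\sum_{i=0}^{n_2-1}F(n_2+i)\Big].$$

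A cycle lasts at most $B(a+\delta)/\delta$ rounds, so

$$\liminf_{B\to\infty}\frac{\mathrm{OPT}}{\delta^2}\ge\frac{(1-\sqrt\delta)(1-\lambda)F_0(a)+\lambda\int_a^{2a}F_0}{a+\delta}.$$

Let $\delta\to0$ and take the supremum over $a$. ∎

### A.4 Main Theorem

*Proof of Theorem 3.* The upper bound follows from (1) and Lemma 9.

For the converse, let $\lambda\in(0,1)$ maximize $c$. Apply Theorem 1 with $F_0=\lambda h_\lambda$, which is a Lipschitz distribution function on $[0,\infty)$. The threshold expression equals $\lambda$ for every $a$, so $A_{\rm thr}=\lambda$. Taking $a=1$ in the other expression gives

$$A_{\rm opt}\ge\lambda\Big(1-\lambda+\lambda\int_1^2h_\lambda\Big)=\lambda\big(1+c(\lambda)\big)=\gamma\lambda .$$

Given $\gamma'<\gamma$, any sufficiently small fixed $\delta$ proves the claim. ∎

### A.5 Proof of Theorem 4

The function $\log q(e^s)=s+\log g(B'e^{-s})$ is concave. Its right derivative is $h(z)q'(z)$ at $z=e^s$, so $hq'$ is nonincreasing and $\Phi(z)=\int_0^zhq'$ is concave. Since $h$ is nondecreasing and $q'\ge0$, for either order of $u$ and $L$ we have

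$$q(u)h(L)-L=h(L)\int_L^uq'\le\Phi(u)-\Phi(L).$$

Jensen's inequality on each window gives $\oint\Phi(u)\le\oint\Phi(L)$. Hence $\oint q(u)h(L)\le\oint u$, and (1) proves the first claim.

Now suppose that the features are log-concave and $\eta$ is linear. Applying Lemma 11 to the superlevel sets of $\eta$ shows that $z\mapsto\mathbb P(v_t\ge z)$ is log-concave. Let $Q(p)=\sup\{z:\mathbb P(v_t\ge z)\ge p\}$ for $p\in(0,1]$, and $Q(p)=0$ for $p>1$. Then $g(p)=\int_0^pQ$.

The set $\{(r,z):e^r\le\mathbb P(v_t\ge z)\}$ is convex, so $r\mapsto Q(e^r)$ is concave and nonnegative on $(-\infty,0]$. Therefore $e^rQ(e^r)$ is log-concave on $\mathbb R$. Applying Lemma 11 to half-lines shows that $g(e^s)=\int_{-\infty}^se^rQ(e^r)\,dr$ is log-concave. ∎

### A.6 Proof of Proposition 2

By Lemma 6, $\limsup_B\mathrm{THR}\le\varphi(p^*)$. Let $p_1=\mathbb P(v_t>\tau)$ and $p_2=\mathbb P(v_t\ge\tau)$. On $[p_1,p_2]$ we have $g(p)=\beta+\tau p$, where $\beta=\mathbb E(v_t-\tau)_+>0$. Since $\varphi(p^*)>0$ and $\tau>0$, the condition $\varphi'(p^*)=0$ forces $F_0'(1/p^*)>0$.

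Choose $\theta_1,\theta_2>0$ with $\theta_1+\theta_2=1$ and $\theta_1p_1+\theta_2p_2=p^*$. For small $\epsilon>0$, let $s=(1-\epsilon)/p^*$. Consider the gate that alternates between two phases, running the threshold of rate $p_i$ for $\lfloor\theta_isB\rfloor$ rounds in phase $i$. Any stretch of one cycle length contains $(1-\epsilon)B+O(1)$ additions in expectation.

By the law of large numbers, a fact added at least $\epsilon B/p_i$ rounds before the end of phase $i$ has lifetime $(s+\epsilon/p_i+o(1))B$ in probability. The remaining rounds form an $O(\epsilon)$ fraction of the cycle, and their facts have lifetime at least $(s-o(1))B$ in probability. Therefore

$$\liminf_{B\to\infty}\mathrm{OPT}\ge\sum_{i=1}^2\theta_i\,g(p_i)\,F_0\Big(\frac{1-\epsilon}{p^*}+\frac\epsilon{p_i}\Big)-O(\epsilon^2),$$

where the implied constant depends on the instance. At $\epsilon=0$, the sum equals $\varphi(p^*)$ and has derivative

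$$\beta\,F_0'(1/p^*)\Big(\frac{\theta_1}{p_1}+\frac{\theta_2}{p_2}-\frac1{p^*}\Big).$$

This is positive by strict convexity of $1/p$, so a small fixed $\epsilon$ proves the claim. ∎

### A.7 Proof of Proposition 5

Fix an integer $K$ and a large integer $R$. Put $m_i=R^{2i}$ and $p_i=R^{-2i-1}$. For $i=1,\dots,K$, a fact has type $i$ with probability $p_i$, in which case its utility is $2^{-i}p_K/p_i$. All other facts have utility $0$. The delay is supported on $\{m_1,\dots,m_K\}$, with $F(m_i)=2^{i-K}$.

Consider the gate that waits for a fact of some type $i$, adds it, and then pauses for $m_i$ rounds. A given round falls in a pause with probability at most $\sum_ip_im_i=K/R$, independently of its own fact. Hence

$$\mathrm{OPT}\ge(1-K/R)\,K\,2^{-K}p_K .$$

For a threshold of rate $p$, choose the integer $k\ge0$ with $R^{-2k-3/2}<p\le R^{-2k+1/2}$. Then

$$g(p)\le p_K\sum_{i=1}^K2^{-i}\big(1\wedge(p/p_i)\big)\le p_K\big(2^{1-k}+R^{-1/2}\big).$$

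By Markov's inequality,

$$\mathbb E[F(N_p)]\le F(m_k)+\mathbb P(N_p\ge m_{k+1})\le\big(1\wedge2^{k-K}\big)+BR^{-1/2}.$$

Multiplying gives $\mathrm{THR}\le p_K\big(2^{1-K}+O(BR^{-1/2})\big)$. As $R\to\infty$, the ratio $\mathrm{OPT}/\mathrm{THR}$ is at least $K/2-o(1)$, and $K$ is arbitrary. ∎

## Appendix B: Supplementary Lemmas

**Lemma 10 (maximal form of the Azuma–Hoeffding inequality).** *If each of $X_1,\dots,X_N$ is a sum of $n$ martingale differences with values in $[-1,1]$, then $\mathbb E\max_iX_i\le\sqrt{2n\log N}$.*

**Lemma 11 (Prékopa, 1971).** *Let $\mu$ be a finite measure on $\mathbb R^d$ with a log-concave density. For convex sets $A,A'$ and $\theta\in(0,1)$,*

$$\mu\big(\theta A+(1-\theta)A'\big)\ge\mu(A)^\theta\mu(A')^{1-\theta}.$$
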